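# The number of linear programs needed by the adaptive Dantzig selector for spatial point process intensity estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Dantzig selector for a log-linear intensity is computed by linearizing the Poisson score once, at the unpenalized fit. We ask how many linearizations it needs to match the adaptive lasso when the numbers $p$ of covariates and $s$ of informative covariates grow with the expected number of points $\mu$. For a class containing Poisson, determinantal, Neyman–Scott and log-Gaussian Cox models, $k$ linear programs give the oracle property if $p=o\{\sqrt\mu\,(\mu/s)^{1/2-2^{-k}}\}$, and this bound is sharp. For one linear program, $p^2=o(\mu)$ is necessary and sufficient in every model of the class. Beyond $sp^2=\mu^2$, polynomially many linear programs can be needed, while the lasso is unaffected. With the usual data-driven weights, both procedures meet a second sharp barrier at $p=\mu^{4/5}$.

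## 1. Introduction

The intensity of a spatial point process is commonly related to $p$ covariates through the log-linear model
$$\rho(u;\beta)=\exp\{\beta^\top z(u)\},\qquad u\in D\subset\mathbb R^d. \tag{1}$$
The parameter is fitted by maximizing the Poisson likelihood, whether or not the process is Poisson. When only $s$ covariates matter, one wants to select them and to estimate their coefficients as well as if they were known. This is the oracle property.

Choiruddin, Coeurjolly and Letué [4] compare two procedures when $s$ and $p$ grow with the expected number of points $\mu$. One is the adaptive lasso (AL) of Zou [16]. The other is an adaptive Dantzig selector [2], whose constraints they linearize at the unpenalized estimate, following Dicker [6]. This estimator (ALDS) solves a single linear program. They obtain the oracle property when $\max(p^4,s^2p^3)=o(\mu)$ for AL and when $s^3p^4=o(\mu)$ for ALDS. They suspect that the small gap comes from the lack of sparsity of the initial estimate, and they set aside repeated linearization [8] as hard to analyze.

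In this paper we ask how many linear programs are needed to do what one lasso does. Suppose that $s\asymp\mu^\sigma$ and $p\asymp\mu^\theta$, with $0\le\sigma<1/2$ and $\sigma<\theta<1$. Under a standard condition on the weights, AL has the oracle property throughout this range. For the Dantzig selector the answer has three parts.

* One linear program suffices if and only if $\theta<1/2$. This holds in every model, not only in the worst case.
* If $2\theta+\sigma<2$, the worst-case number of linear programs is the smallest $k\ge1$ with $2^k>(2-2\sigma)/(2-2\theta-\sigma)$.
* If $2\theta+\sigma>2$, the worst-case number is at least of order $\mu^{2\theta+\sigma-2}$, and ALDS can overestimate the number of points by an exponential factor.

We also show that, for the random weights used in practice in [4], the critical exponent of the lasso is $4/5$.

For point processes, Coeurjolly, Ba and Choiruddin [5] allow random weights in the lasso, still under $p^4=o(\mu)$. Cheng, Wakefield and Shojaie [3] study penalized likelihood for high-dimensional Cox processes. For independent data, expanding around the full fit is the least squares approximation of Wang and Leng [15], and the doubling of accuracy at each Newton step is classical in fixed dimension [12]. The barrier $p^2=o(n)$ for unpenalized estimators is due to Portnoy [11]; see Lin et al. [10] for recent results.

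Existing analyses of the likelihood use a local quadratic approximation [11, 14] or special designs, such as Gaussian ones [9]. Our results require control of the full fit for arbitrary bounded, well-conditioned covariates and all $\theta<1$, including a range where it is inconsistent. We obtain this through Kullback–Leibler identities in the spirit of Barron and Sheu [1].

## 2. Background and framework

As in [4], we consider a sequence of point processes $\mathbf X$ observed in bounded domains $D$, and we omit the index of the sequence. The intensity is $\rho_0=\rho(\cdot\,;\beta_0)$, the number of points in $D$ is $N$, and $\mu=\mathbb EN$. The set $S=\{1,\dots,s\}$ indexes the intercept and the informative covariates.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_r$ for the inner product and norms of $L^r(D,\rho_0\,du)$, and $\|\cdot\|_\infty$ for the supremum norm. For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell^1$ norms. For bounded $f$, let
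$$W(f)=\sum_{u\in\mathbf X\cap D}f(u)-\int_Df\rho_0\,du .$$
Let $V$ be the span of the covariates and $V_S$ the span of those in $S$, with orthogonal projections $\Pi$ and $\Pi_S$. We represent a parameter $\beta$ by its error in log-intensity, $f_\beta=(\beta-\beta_0)^\top z\in V$.

## 3. Methodologies

### 3.1. Standard methodology and adaptive lasso (AL)

The Poisson log-likelihood is $\ell(\beta)=\sum_{u\in\mathbf X\cap D}\beta^\top z(u)-\int_D\rho(u;\beta)\,du$. Its gradient is $U(\beta)$ and its Hessian is $-A(\beta)$. Put $A=A(\beta_0)$ and $B=\operatorname{Var}U(\beta_0)$. The maximizer $\tilde\beta$ of $\ell$ is called the *pilot*. Given weights $\lambda_j\ge0$, the AL estimate maximizes $\ell(\beta)/\mu-\sum_j\lambda_j|\beta_j|$.

Following [4], $\hat\beta$ has the *oracle property* if $\mathrm P(\hat\beta_{S^c}=0)\to1$ and, for every deterministic sequence of non-zero $\phi\in\mathbb R^s$,
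$$(\phi^\top B_{SS}\phi)^{-1/2}\,\phi^\top A_{SS}(\hat\beta_S-\beta_{0S})\xrightarrow{d}\mathcal N(0,1).$$

### 3.2. Adaptive linearized Dantzig selector (ALDS) and its iterates

The score linearized at $\beta^\circ$ is $\Delta(\beta;\beta^\circ)=U(\beta^\circ)+A(\beta^\circ)(\beta^\circ-\beta)$. Set $\beta^{(0)}=\tilde\beta$, and let $\beta^{(k)}$ be any solution of
$$\min\sum_j\lambda_j|\beta_j|\quad\text{subject to}\quad|\Delta_j(\beta;\beta^{(k-1)})|\le\mu\lambda_j,\quad j=1,\dots,p. \tag{2}$$
A weight $\lambda_j=\infty$ means that $\beta_j=0$ and that constraint $j$ is dropped. Solutions exist because $A(\beta^{(k-1)})$ is positive definite. The ALDS estimate of [4] is $\beta^{(1)}$.

Our analysis starts from an exact identity. Let $\Psi(w)=w\log w-w+1\ge0$ and $w^\circ=\exp f_{\beta^\circ}$. For $g=\phi^\top z$, write $\Delta[g]=\phi^\top\Delta(\beta;\beta^\circ)$. Since $\phi^\top U(\beta^\circ)=W(g)+\langle1-w^\circ,g\rangle$, we have
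$$\Delta[g]=W(g)+\langle\Psi(w^\circ),g\rangle-\langle w^\circ f_\beta,g\rangle. \tag{3}$$
Thus linearization adds the measure $\Psi(w^\circ)\rho_0\,du$ to the observed points. This measure is positive, so the errors of the pilot on the irrelevant covariates accumulate instead of cancelling.

## 4. Asymptotic results

We use the following conditions. The constants $c,C,C_l>0$ do not vary along the sequence.

**(C.1)** Model (1) holds with $z_1\equiv1$ and $\beta_{0j}=0$ for $j\notin S$, and $\mu\to\infty$.

**(C.2)** $\max_j\|z_j\|_\infty\le C$, and the smallest eigenvalue of $A$ is at least $c\mu$.

**(C.3)** For bounded $f$ and every $l\ge2$, the $l$-th cumulant of $W(f)$ is at most $C_l\|f\|_\infty^{l-2}\|f\|_2^2$ in absolute value. Moreover $\operatorname{Var}W(f)\ge c\|f\|_2^2$ for $f\in V$.

**(C.4)** There are events $\Omega$ with $\mathrm P(\Omega)\to1$ and numbers $Q=\mu^{o(1)}$ such that $\mathbb E(e^{W(f)}1_\Omega)\le2$ whenever $\|f\|_2+\|f\|_\infty\le1/Q$.

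**(C.5)** $s^2=o(\mu)$, and $p=O(\mu^\theta)$ for some $\theta<1$.

**(C.6)** The weights may be random. With $a=\max_{j\in S}\lambda_j$ and $b=\min_{j\notin S}\lambda_j$, we have, for some $\epsilon>0$,
$$a\sqrt{s\mu}=o_{\mathrm P}(1),\qquad\frac{(\sqrt s+p^\epsilon)\sqrt\mu+p}{\mu b}=o_{\mathrm P}(1).$$

Condition (C.2) contains the eigenvalue bound used in the proofs of [4]. Conditions (C.3)–(C.4) go beyond the second-order assumption made there, but they imply the central limit theorem that is assumed there. Appendix F verifies them for the usual families. The restriction $s^2=o(\mu)$ is the familiar one for the unpenalized fit of the true submodel [11]. Condition (C.6) holds if $a\sqrt{s\mu}\to0$ and $b\sqrt{\mu/p}\to\infty$, which is weaker than either version of the tuning condition in [4].

The first theorem is the benchmark. Its proof follows the usual route [4, 7].

**Theorem 4.1.** *Under (C.1)–(C.6), the AL estimate has the oracle property. For this result the summand $p$ can be omitted from (C.6).*

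To describe the Dantzig iterates, put
$$\chi=\frac{p\sqrt s}{\mu},\qquad p_k=\sqrt\mu\Big(\frac\mu s\Big)^{1/2-2^{-k}},\qquad e_k=\Big(\frac p{p_k}\Big)^{2^{k-1}}=\sqrt{\frac\mu s}\;\chi^{2^{k-1}} .$$
Let $h_S=z_S^\top A_{SS}^{-1}U_S(\beta_0)$, the first-order error of the oracle estimator. Define deterministic functions
$$v=z^\top A^{-1}BA^{-1}z,\qquad\tau_1=\tfrac12\Pi_Sv,\qquad\tau_{k+1}=\tfrac12\Pi_S(\tau_k^2).$$

**Theorem 4.2.** *Assume (C.1)–(C.6) and $\chi\to0$, and fix $k\ge1$. Then $\mathrm P(\beta^{(k)}_{S^c}=0)\to1$, $\|\tau_k\|_2=O(e_k)$, and*
$$\|f_{\beta^{(k)}}-h_S-\tau_k\|_2=o_{\mathrm P}(1+e_k). \tag{4}$$
*In particular, under (C.1)–(C.6), $\beta^{(k)}$ has the oracle property whenever $p=o(p_k)$.*

**Theorem 4.3.**

(i) *Assume (C.1)–(C.5) and fix $k$. Allow arbitrary random weights, which may change at each step, provided that $\lambda_1=o_{\mathrm P}(\mu^{-1/2})$. If $\beta^{(k)}$ has the oracle property, then $p=o(\mu^{1-2^{-k}})$.*

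(ii) *Let $s\to\infty$ and $p\ge2s$ satisfy (C.5) and $\chi\to0$. There is a Poisson model satisfying (C.1)–(C.5) in which, for every fixed $k$ and all weights satisfying (C.6), $\beta^{(k)}$ has the oracle property only if $p=o(p_k)$.*

(iii) *Let $s,p$ satisfy (C.5) and $\chi^2/\log\mu\to\infty$. There is a Poisson model satisfying (C.1)–(C.5) in which, for all weights satisfying (C.6), with probability tending to one,*
$$\int_D\rho(u;\beta^{(k)})\,du\ge\mu\exp(\chi^2/3-k)\qquad\text{for all }k\ge1 .$$
*Consequently the oracle property fails for every sequence $k\le\chi^2/4$.*

Since $p_1=\sqrt\mu$ for all $s$, these theorems show that under (C.1)–(C.6) **ALDS has the oracle property if and only if $p^2=o(\mu)$**. Its bias satisfies $\langle\tau_1,1\rangle=\operatorname{tr}(A^{-1}B)/2$, so ALDS behaves as if this many points had been added to the pattern. The number is $p/2$ for a Poisson process, and at least $p/2$ for a Cox process.

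For bounded $s$, the thresholds $\mu^{1/2},\mu^{3/4},\mu^{7/8},\dots$ are exact in every model. For growing $s$, the thresholds $p_k$ increase only towards $\mu/\sqrt s$, and part (iii) describes what happens beyond that point.

## 5. Tuning parameter selection

In practice the weights are taken from the pilot:
$$\lambda_1=0,\qquad\lambda_j=\lambda|\tilde\beta_j|^{-\nu}\quad(j\ge2). \tag{5}$$
The validity of this choice is left open in [4], and is treated in [5] for the lasso when $p^4=o(\mu)$.

**Theorem 5.1.**

(i) *Assume (C.1)–(C.5) with $\theta<4/5$, and $\min_{2\le j\le s}|\beta_{0j}|\ge c$. Then the weights (5) satisfy (C.6) for $\lambda=\mu^{-3/4}$ and a suitable $\nu=\nu(\theta)$. If $s$ is bounded, AL has the oracle property for every $\nu>0$ and a suitable $\lambda$.*

(ii) *For every $\theta\in[4/5,1)$ there is a Poisson model satisfying (C.1)–(C.5), with $s=2$, $\beta_{02}=1$ and $p\asymp\mu^\theta$, with the following property. For every $\nu>0$ and every $\lambda$, even data-dependent, neither AL nor any $\beta^{(k)}$ has the oracle property with the weights (5).*

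For bounded $s$, the critical exponents with these weights are therefore $1/2$ for one linear program and $3/4$ for two. Three linear programs reach the exponent $4/5$ of the lasso.

## 6. Discussion

The gap between AL and ALDS is real, and its cause is the one suspected in [4]. When $v$ is constant, the bias falls entirely on the intercept, which the error criterion in the simulations of [4] omits. In the models behind Theorem 4.3(ii)–(iii), it also falls on the slopes.

Theorem 4.3(ii)–(iii) and Theorem 5.1(ii) are worst-case statements, proved with artificial covariates. Theorem 4.3(iii) is only a lower bound: we do not know the exact number of linear programs in that regime, and we have not studied damped iterations. Quadrature errors are not considered.

## Appendix A. Additional notation and auxiliary lemmas

Conditions (C.1)–(C.5) are in force. We write "w.h.p." for "with probability tending to one". Let $\Phi(y)=e^y-1-y$. We use the elementary inequalities
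$$(w-1)y\le\Psi(w)+\Phi(y),\qquad\Psi(w)\ge(\sqrt w-1)^2,\qquad\Phi(y)\ge(e^{y/2}-1)^2. \tag{6}$$

Let $K(u,u')=z(u)^\top A^{-1}z(u')$ be the kernel of $\Pi$, and $K_S$ that of $\Pi_S$. Put $h(u)=W\{K(u,\cdot)\}$. Then $\langle h,g\rangle=W(g)$ for $g\in V$, $h_S=\Pi_Sh$, and $v(u)=\operatorname{Var}h(u)$.

Write $\sigma_g^2=\operatorname{Var}W(g)$. For an estimator supported on $S$ w.h.p., the oracle property says that $\langle g,f_{\hat\beta}\rangle/\sigma_g\to\mathcal N(0,1)$ for all deterministic unit vectors $g\in V_S$.

**Lemma A.1.**

(i) *For $g\in V$ and integrable $F$,*
$$\|g\|_\infty\le C\sqrt{p/\mu}\,\|g\|_2,\qquad\|\Pi F\|_2\le C\sqrt{p/\mu}\,\|F\|_1 .$$
*Moreover $\mathbb E\|h\|_2^2\asymp p$ and $\mathbb E\|h\|_4^4\le Cp^2/\mu$. The same holds for $V_S,\Pi_S,h_S$ with $s$ in place of $p$. Also $v\le Cp/\mu$.*

(ii) *$\max_j|W(z_j)|=O_{\mathrm P}(p^\epsilon\sqrt\mu)$ for every $\epsilon>0$.*

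(iii) *For deterministic unit $g\in V$, $\sigma_g\asymp1$ and $W(g)/\sigma_g\to\mathcal N(0,1)$. Hence $\hat\beta$ has the oracle property if $f_{\hat\beta}\in V_S$ w.h.p. and $\|f_{\hat\beta}-h_S\|_2=o_{\mathrm P}(1)$.*

*Proof.* By (C.2), $|K|\le Cp/\mu$ and $\|K(u,\cdot)\|_2^2=K(u,u)\le Cp/\mu$, and likewise for $K_S$. This gives the two norm inequalities. Expressing moments through cumulants, (C.3) gives $\mathbb EW(f)^{2l}\le C_l'(\|f\|_2+\|f\|_\infty)^{2l}$. This yields the moment bounds in (i) and, by a union bound, (ii). The lower bound on $\mathbb E\|h\|_2^2$ follows by summing variances over an orthonormal basis of $V$. For (iii), $\|g\|_\infty\to0$, so all cumulants of order at least three tend to zero. ∎

Call a random function $F$ a *remainder* if $F=F'+F''$ with $\|F'\|_2^2+\|F''\|_1=O_{\mathrm P}(p^2/\mu)$. Since $e_1=p/\sqrt\mu$, Lemma A.1 gives, uniformly in bounded $H$,
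$$\|\Pi F\|_2=O_{\mathrm P}\{e_1(1+p^{3/2}/\mu)\},\qquad\|\Pi_S(FH)\|_2\le O_{\mathrm P}\{e_1(1+\chi)\}\|H\|_\infty. \tag{7}$$

**Lemma A.2.** *The pilot exists and is unique w.h.p. Put $\tilde f=f_{\tilde\beta}$ and $\tilde w=e^{\tilde f}$. There is a random function $q$ such that $\tilde w-q$ is a remainder and*
$$\|q-1\|_\infty=o_{\mathrm P}(1),\qquad\|q-1-h\|_4=O_{\mathrm P}(\mu^{-2}),\qquad\|q\Psi(\tilde w/q)\|_1=O_{\mathrm P}(p^2/\mu).$$
*Furthermore $\|\Psi(\tilde w)\|_1=O_{\mathrm P}(p)$, $\|\tilde w-1\|_1=o_{\mathrm P}(\mu)$, and*
$$|\tilde\beta-\beta_0|=O_{\mathrm P}\big(\sqrt{p/\mu}+p^{5/2}/\mu^2\big). \tag{8}$$

*Proof.* Let $E=\{u:|h(u)|>1/\log\mu\}$. By (C.4)–(C.5), there is $\alpha>0$ such that $\mathbb E\{\exp(\mu^\alpha|h(u)|)1_\Omega\}\le4$ for all $u$ and large $\mu$. Hence $\int_Ee^{4|h|}\rho_0=O_{\mathrm P}(\mu^{-l})$ for every $l$. Define
$$q=1+h-h1_E+\Pi(h1_E).$$
The first two bounds on $q$ follow from Lemma A.1(i).

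Since $\Pi q=1+h$, we have $\sum_{u\in\mathbf X\cap D}g(u)=\langle q,g\rangle$ for all $g\in V$. When $q\ge1/2$, it follows that $-\ell(\beta)$ equals $\langle q,\Phi(f_\beta-\log q)\rangle$ up to a constant. This function is strictly convex and coercive. So the pilot exists and is unique, and its likelihood equations say that $\tilde w-q\perp V$.

Let $\varrho=h-\log q$. Off $E$ we have $|\varrho|\le C\{h^2+|\Pi(h1_E)|\}$, which is uniformly small. On $E$ we have $|\varrho|\le|h|+1$. By Lemma A.1(i),
$$\|\varrho\|_2^2+\langle q,\Phi(2\varrho)\rangle=O_{\mathrm P}(p^2/\mu).$$
Put $y=\log(\tilde w/q)$ and
$$I=\langle\tilde w-q,y\rangle=\langle q,\Psi(e^y)+\Phi(y)\rangle .$$
As $y-\varrho=\tilde f-h\in V$, we also have $I=\langle\tilde w-q,\varrho\rangle$. The first inequality of (6) then gives $2I\le I+\langle q,\Phi(2\varrho)\rangle$. Thus $I=O_{\mathrm P}(p^2/\mu)$, which bounds $\|q\Psi(\tilde w/q)\|_1$.

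Now $I=\langle q,(e^y-1)y\rangle$. Up to constants, $(e^y-1)y$ dominates $y^2$ and $(e^y-1)^2$ where $|y|\le1$, and it dominates $|y|$ and $|e^y-1|$ elsewhere. So $y$ and $\tilde w-q$ are remainders. Applying (7) to $\tilde f-h=\Pi(y-\varrho)$ and using (C.2) gives (8).

The two remaining $L^1$ bounds follow from $\|q-1\|_2^2=O_{\mathrm P}(p)$, from $\|\tilde w-q\|_1=O_{\mathrm P}(p)$, and from the identity
$$\Psi(\tilde w)=\Psi(q)+(\tilde w-q)\log q+q\Psi(\tilde w/q). \tag{9}$$
∎

Given $\beta^\circ$, let $\mathcal F$ be the set of $\beta$ that are supported on $S$ and satisfy $|\Delta_j(\beta;\beta^\circ)|\le\mu\lambda_j$ for $j\in S$. For $j\notin S$, let $z_j^\circ=\pi_j^\top z_S$ be the projection of $z_j$ on $V_S$ in $L^2(w^\circ\rho_0)$.

**Lemma A.3.** *Suppose that $a\max_j|\pi_j|_1<b$, and that $|\Delta_j(\beta;\beta^\circ)|\le\mu b$ for all $\beta\in\mathcal F$ and $j\notin S$. Then every solution of the program linearized at $\beta^\circ$ lies in $\mathcal F$.*

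*Proof.* Let $\beta$ be feasible with $\beta_{S^c}\ne0$. Set $\beta'_S=\beta_S+\sum_{j\notin S}\beta_j\pi_j$ and $\beta'_{S^c}=0$. By (3) this does not change $\Delta_S$, so $\beta'$ lies in $\mathcal F$ and is feasible. The objective decreases by at least $\sum_{j\notin S}|\beta_j|(b-a|\pi_j|_1)>0$. ∎

We shall use the following fact twice:
$$\text{if }Z,Z'\xrightarrow{d}\mathcal N(0,1)\text{ and }Z-Z'\ge-o_{\mathrm P}(1),\text{ then }Z-Z'=o_{\mathrm P}(1). \tag{10}$$
Indeed, any joint limit along a subsequence has ordered coordinates with the same law, so they are equal.

**Lemma A.4.** *Let $\hat\beta$ have the oracle property, and put $\hat f=f_{\hat\beta}$. Then $\|\hat f\|_2=O_{\mathrm P}(\sqrt s)$ and $\|\hat f\|_\infty=O_{\mathrm P}(s/\sqrt\mu)$. If a random $\beta^\circ$ satisfies $\Delta_1(\hat\beta;\beta^\circ)=o_{\mathrm P}(\sqrt\mu)$, then $\|\Psi(w^\circ)\|_1=o_{\mathrm P}(\sqrt\mu)$.*

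*Proof.* The oracle property holds along every sequence of directions. Hence $\limsup\sup_g\mathrm P(|\langle g,\hat f\rangle|>M)$ tends to $0$ as $M\to\infty$, where $g$ ranges over the unit sphere of $V_S$. For $g$ uniform on this sphere and fixed $f\in V_S$, the Paley–Zygmund inequality gives $|\langle g,f\rangle|\ge\|f\|_2/(2\sqrt s)$ with probability at least $3/16$. Averaging over $g$ proves the first bound, and Lemma A.1(i) gives the second.

Let $G=\|\Psi(w^\circ)\|_1$. By (3) with $g=1$ and by (6),
$$\langle1,\hat f\rangle-W(1)=G-\langle w^\circ-1,\hat f\rangle-\Delta_1\ge\tfrac12G-\tfrac12\|\Phi(2\hat f)\|_1-\Delta_1=\tfrac12G-o_{\mathrm P}(\sqrt\mu),$$
since $\|\Phi(2\hat f)\|_1=O_{\mathrm P}(s)$. Divide by $\{\operatorname{Var}W(1)\}^{1/2}\asymp\sqrt\mu$ and apply (10). ∎

Finally, if $|\Delta_j|\le\mu a$ for all $j\in S$, then by (C.2) there is $\xi\in V_S$ such that
$$\Delta[g]=\langle\xi,g\rangle\ \text{ for }g\in V_S,\qquad\|\xi\|_2\le Ca\sqrt{s\mu}. \tag{11}$$

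## Appendix B. Proof of Theorem 4.1

First restrict the problem to $V_S$. Relative to its value at $\beta_0$, the negative penalized log-likelihood is at least
$$\|\Phi(f)\|_1-(\|h_S\|_2+Ca\sqrt{s\mu})\|f\|_2 .$$
On the sphere $\|f\|_2=M\sqrt s$ we have $\|f\|_\infty\to0$, so $\|\Phi(f)\|_1\ge\|f\|_2^2/3$. By convexity, the restricted minimizer $\hat f$ exists w.h.p. and satisfies $\|\hat f\|_2=O_{\mathrm P}(\sqrt s)$ and $\|\hat f\|_\infty=o_{\mathrm P}(1)$.

Its optimality conditions give $\Pi_S(e^{\hat f}-1)=h_S-\xi$, with $\xi$ as in (11). Therefore
$$\|\hat f-h_S\|_2\le\|\xi\|_2+\|\hat f^2\|_2\le o_{\mathrm P}(1)+2\|h_S\|_4^2+o_{\mathrm P}(1)\|\hat f-h_S\|_2 .$$
Since $\|h_S\|_4^2=O_{\mathrm P}(s/\sqrt\mu)$, we get $\|\hat f-h_S\|_2=o_{\mathrm P}(1)$.

Uniformly in $j\notin S$, the score at this point is
$$W(z_j)-\langle z_j,e^{\hat f}-1\rangle=O_{\mathrm P}\{(p^\epsilon+\sqrt s)\sqrt\mu\},$$
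which is smaller than $\mu b$ in absolute value w.h.p. So the restricted solution is the unique global one. Lemma A.1(iii) concludes the proof. ∎

## Appendix C. Proof of Theorem 4.2

We have $\|\tau_1\|_2\le Ce_1$ and $\|\tau_{k+1}\|_2\le C\sqrt{s/\mu}\,\|\tau_k\|_2^2$. Since $e_{k+1}=\sqrt{s/\mu}\,e_k^2$, it follows that $\|\tau_k\|_2=O(e_k)$. Also $e_k\le e_1$ once $\chi\le1$.

### C.1. One linear program

Define $T:V_S\to V_S$ by $Tg=\Pi_S(w^\circ g)$. Suppose that the linearization point $\beta^\circ$ satisfies

(a) $\|T-\mathrm{Id}\|=o_{\mathrm P}(1)$ and $\|\Psi(w^\circ)\|_1=O_{\mathrm P}(p)$;

(b) $\|\Pi_S\{\Psi(w^\circ)-(w^\circ-1)h_S\}-\tau_k\|_2=o_{\mathrm P}(1+e_k)$.

For $\beta\in\mathcal F$, (3) and (11) give
$$T(f_\beta-h_S)=\Pi_S\{\Psi(w^\circ)-(w^\circ-1)h_S\}-\xi .$$
So the expansion (4) holds uniformly on $\mathcal F$, and there $\|f_\beta\|_2=O_{\mathrm P}(\sqrt s+e_1)$.

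By (a), $\|w^\circ\|_1=O_{\mathrm P}(\mu)$, and the norms of $L^2(\rho_0)$ and $L^2(w^\circ\rho_0)$ are asymptotically equal on $V_S$. Hence (3) and the Cauchy–Schwarz inequality give, uniformly on $\mathcal F$,
$$\max_{j\notin S}|\Delta_j|=O_{\mathrm P}\{p^\epsilon\sqrt\mu+p+\sqrt\mu(\sqrt s+e_1)\}=o_{\mathrm P}(\mu b).$$
Similarly $\max_j|\pi_j|_1\le C\sqrt{s/\mu}\max_j\|z_j^\circ\|_2=O_{\mathrm P}(\sqrt s)$, and $a\sqrt s=o_{\mathrm P}(b)$. By Lemma A.3, all solutions lie in $\mathcal F$ w.h.p. It remains to verify (a) and (b) at each step.

### C.2. The first step

Here $w^\circ=\tilde w$. For a unit vector $g\in V_S$, (7) gives
$$\|\Pi_S\{(\tilde w-1)g\}\|_2\le\|q-1\|_\infty+O_{\mathrm P}(e_1)\sqrt{s/\mu}=o_{\mathrm P}(1)+O_{\mathrm P}(\chi).$$
With Lemma A.2, this proves (a). Likewise,
$$\|\Pi_S\{(\tilde w-1)h_S\}\|_2\le\|q-1\|_4\|h_S\|_4+O_{\mathrm P}(e_1)\|h_S\|_\infty=o_{\mathrm P}(1+e_1).$$

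Next consider the three terms of (9). The first satisfies $\|\Psi(q)-h^2/2\|_2=o_{\mathrm P}(e_1)$, because $q\to1$ uniformly and $\|h\|_4^2=O_{\mathrm P}(e_1)$. The projection of the second on $V_S$ is $o_{\mathrm P}(e_1)$ by (7). The projection of the third is $O_{\mathrm P}(\sqrt{s/\mu}\,p^2/\mu)=O_{\mathrm P}(\chi e_1)$. Thus $\|\Pi_S\{\Psi(\tilde w)-h^2/2\}\|_2=o_{\mathrm P}(e_1)$.

It remains to replace $h^2$ by its mean $v$. We have
$$\mathbb E\|\Pi_S(h^2-v)\|_2^2=\iint K_S(u,u')\operatorname{Cov}\{h(u)^2,h(u')^2\}\rho_0(u)\rho_0(u')\,du\,du'.$$
The covariance equals $2\operatorname{Cov}\{h(u),h(u')\}^2$ plus a fourth-order cumulant, which is $O(p^3/\mu^3)$ by (C.3) and polarization. The squared covariance integrates to $\operatorname{tr}\{(A^{-1}B)^2\}\le Cp$. Also $|K_S|\le Cs/\mu$, and $|K_S|$ integrates to at most $\mu\sqrt s$ by the Cauchy–Schwarz inequality. The display is therefore $O(sp/\mu+\chi e_1^2)=o(1+e_1^2)$. This proves (b) for $k=1$.

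### C.3. The following steps

Assume the result for $k$. Let $f^\circ=f_{\beta^{(k)}}=h_S+d$, where $d\in V_S$ w.h.p. By Lemma A.1(i), $\|h_S\|_\infty+\|d\|_\infty=O_{\mathrm P}(s/\sqrt\mu+\chi)=o_{\mathrm P}(1)$. Also $\|f^\circ\|_2^2=O_{\mathrm P}(p)$. This gives (a).

By Taylor's formula, uniformly on $D$,
$$\Psi(w^\circ)-(w^\circ-1)h_S=\tfrac12d^2-\tfrac12h_S^2+o_{\mathrm P}(1)(d^2+h_S^2).$$
Here $\|h_S^2\|_2=o_{\mathrm P}(1)$, $\|\tau_k^2\|_2=O(e_{k+1})$, and
$$\|d^2-\tau_k^2\|_2\le C\sqrt{s/\mu}\,\|d-\tau_k\|_2\|d+\tau_k\|_2=o_{\mathrm P}(1+e_{k+1}).$$
This gives (b) for $k+1$ and completes the induction.

Finally, $p=o(p_k)$ means $e_k\to0$, which implies $\chi\to0$. The oracle property then follows from Lemma A.1(iii). ∎

## Appendix D. Proof of Theorem 4.3

### D.1. Part (i)

Write $f_j=f_{\beta^{(j)}}$, $w_j=e^{f_j}$ and $H_j=\|\sqrt{w_j}-1\|_2$. Lemma A.4 and (6) give $H_{k-1}^2=o_{\mathrm P}(\mu^{1/2})$.

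At step $j$, the intercept component of the linearized score is
$$\Delta_1=N-\langle w_{j-1},1+f_j-f_{j-1}\rangle. \tag{12}$$
By (6), it follows that
$$\|w_j\|_1-N+\Delta_1=\langle w_{j-1},\Phi(f_j-f_{j-1})\rangle\ge\|\sqrt{w_j}-\sqrt{w_{j-1}}\|_2^2 .$$
Since $\|w_j\|_1\le(\sqrt\mu+H_j)^2$ and $N=\mu+O_{\mathrm P}(\sqrt\mu)$, we get
$$H_{j-1}\le H_j+\{2\sqrt\mu H_j+H_j^2+O_{\mathrm P}(\sqrt\mu)\}^{1/2}.$$
Thus, for $0<\alpha\le1/2$, the bound $H_j^2=o_{\mathrm P}(\mu^{1-\alpha})$ implies $H_{j-1}^2=o_{\mathrm P}(\mu^{1-\alpha/2})$. Descending to the pilot gives $H_0^2=o_{\mathrm P}(\mu^{1-2^{-k}})$.

On the other hand, Lemma A.2 and (6) give $\|\sqrt{\tilde w}-\sqrt q\|_2=o_{\mathrm P}(\sqrt p)$. Hence $H_0\ge\|h\|_2/3-o_{\mathrm P}(\sqrt p)$. We have $\mathbb E\|h\|_2^2\ge cp$ and $\mathbb E\|h\|_2^4\le\mu\,\mathbb E\|h\|_4^4\le Cp^2$. By the Paley–Zygmund inequality, $H_0^2\ge c'p$ with probability bounded away from zero. Therefore $p=o(\mu^{1-2^{-k}})$. ∎

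### D.2. A family of Poisson models

Fix integers $r,m\to\infty$ and $0<\eta\le r^{-1/2}$. Take a finite probability space, with law $P$, divided into events $F_0,F_1,F_2$ whose probabilities are proportional to $1/r,1,1$. Let it carry symmetric signs $y',y,\zeta_1,\dots,\zeta_r,\varepsilon_1,\dots,\varepsilon_m$, independent of each other and of the partition.

Put $x=1_{F_0}-\eta1_{F_2}$ and $\bar\zeta=\sum_j\zeta_j/r$. The $p=r+m+3$ covariates are, in this order,
$$1,\quad y',\quad y,\quad z^{(j)}=x+\zeta_j-\bar\zeta+y/\sqrt r\ \ (j\le r),\quad1_{F_1}\varepsilon_j\ \ (j\le m).$$
Given any $\beta_0$, represent each atom $\omega$ by a cell of $\mathbb R^d$ with volume $\mu P(\omega)\exp\{-\beta_0^\top z(\omega)\}$. Let $\mathbf X$ be Poisson on the union of these disjoint cells. Then $\rho_0\,du$ corresponds to $\mu P$.

Let $\beta^{[j]}$ be the coefficient of $z^{(j)}$, let $t=\sum_j\beta^{[j]}$, and let $c_j$ be the coefficient of $1_{F_1}\varepsilon_j$. Then
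$$\beta^\top z=\beta_1+\beta_2y'+\Big(\beta_3+\frac t{\sqrt r}\Big)y+tx+\sum_j\Big(\beta^{[j]}-\frac tr\Big)\zeta_j+1_{F_1}\sum_jc_j\varepsilon_j. \tag{13}$$
The non-constant terms are uncorrelated under $P$. Moreover $\operatorname{Var}_Px\asymp1/r$, $|E_Px|\le r^{-1/2}$, and $\sum_j(\beta^{[j]})^2=t^2/r+\sum_j(\beta^{[j]}-t/r)^2$. Hence $E_P(\beta^\top z)^2\asymp|\beta|^2$, and (C.2) holds.

The expected counts of $F_0,F_1,F_2$ are $L/r,L,L$, where $L=\mu/(2+1/r)$. Put $\delta=m/(2L)\sim m/\mu$. Write $\tilde f$ in the form (13), with coefficients $\tilde t$ and $c_j$. Let $N_i$ and $M_i$ be the observed and fitted counts of $F_i$.

**Lemma D.1.** *Let $r\le m=O(\mu^\theta)$ with $\theta<1$, let $r\delta^2\to\infty$, and take $\eta=4/(r\delta)$. Then the coefficients of all the signs in $\tilde f$ are uniformly $O_{\mathrm P}(\mu^{-1/3})$. Moreover, in probability,*
$$M_1\sim M_2\sim L,\qquad\sum_jc_j\tanh c_j\sim2\delta,\qquad\tilde t\sim-r\delta^2/8 .$$

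*Proof.* Note that $\eta\sqrt r\to0$ and $\mu^{-1/2}=o(\delta)$. Lemma A.2 gives $M_1\sim M_2\sim L$.

The likelihood equation for $1_{F_1}\varepsilon_j$ is $M_1\tanh c_j=W(1_{F_1}\varepsilon_j)$. The equations for $y$ and $y'$ have the same form, with $N$ in place of $M_1$. The coefficients $\gamma_j$ of the $\zeta_j$ sum to zero and satisfy $N(\tanh\gamma_i-\tanh\gamma_j)=W(z^{(i)}-z^{(j)})$. The first claim now follows from Lemma A.1(ii).

Given $N_1$, the variables $W(1_{F_1}\varepsilon_j)$ are independent sums of $N_1$ signs. The sum of their squares is therefore $(1+o_{\mathrm P}(1))mL$. Thus $\sum_jc_j\tanh c_j\sim2\delta$ and $\Gamma:=\sum_j\log\cosh c_j\sim\delta$.

By (13),
$$M_1/M_2=e^{\Gamma+\eta\tilde t},\qquad M_0/M_2=e^{(1+\eta)\tilde t}/r. \tag{14}$$
Let $R=N_2-M_2$. The likelihood equations for $x$ and $1$ give $\eta R=N_0-M_0$ and $M_1=N_1+(1+\eta)R$. Hence
$$\Gamma+\eta\tilde t=(1+o_{\mathrm P}(1))\frac{M_1-M_2}L=(2+o_{\mathrm P}(1))\frac RL+o_{\mathrm P}(\delta).$$
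Since $R\le N_0/\eta\sim L\delta/4$, we get $\eta\tilde t\le-\delta/2+o_{\mathrm P}(\delta)$, so $\tilde t\to-\infty$. Then (14) gives $M_0=o_{\mathrm P}(N_0)$. Consequently $R\sim L\delta/4$ and $\eta\tilde t\sim-\delta/2$. ∎

For parts (ii) and (iii), take $r=s-3$ and $m=p-s$, and let the first $s$ coefficients of $\beta_0$ equal one.

### D.3. Part (ii)

Take $\eta=r^{-1/2}$ and $X=x-E_Px$. Direct computation gives
$$E_Px\sim-\frac1{2\sqrt r},\qquad E_PX^2\sim\frac3{4r},\qquad E_PX^3\sim\frac1{2r}.$$
Since $B=A$, we have $v(u)=K(u,u)$, so
$$\mu v=3+\frac{X^2}{E_PX^2}+\sum_j(\zeta_j-\bar\zeta)^2+\frac{m1_{F_1}}{P(F_1)} .$$
The projection of the third term on $V_S$ is constant, and functions of the partition are projected into the span of $1$ and $X$. Thus $\tau_k=\alpha_k+t_kX$ with $\alpha_k\ge0$. For large $r$,
$$t_1\ge\frac m{2\mu}\,\frac{-E_Px}{E_PX^2}\ge c\chi,\qquad t_{k+1}=\alpha_kt_k+\frac{E_PX^3}{2E_PX^2}\,t_k^2\ge\frac{t_k^2}4 .$$
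It follows that $\|\tau_k\|_2\ge t_k(\mu E_PX^2)^{1/2}\ge c'e_k$, with $c'>0$ depending only on $k$.

Suppose that $e_k$ is bounded away from zero along a subsequence. For $g=\tau_k/\|\tau_k\|_2$, (4) gives
$$\langle g,f_{\beta^{(k)}}\rangle=W(g)+(1+o_{\mathrm P}(1))\|\tau_k\|_2 .$$
By Lemma A.1(iii), this contradicts the oracle property. ∎

### D.4. Part (iii)

The assumptions imply $s\to\infty$, $s=o(p)$ and $r\delta^2\sim\chi^2$. Take $\eta$ as in Lemma D.1. Let $\tilde E$ denote expectation under the fitted law $\tilde w\rho_0/N$. Under this law, $(y',y,\zeta)$ is independent of the partition and of $\varepsilon$. Given $F_1$, the $\varepsilon_j$ are independent with means $\tanh c_j$.

Put $\Gamma'=\sum_jc_j\tanh c_j\sim2\delta$. By (14) and Lemma D.1, $M_0/N=o_{\mathrm P}(\eta^2)$. Therefore
$$\tilde Ex\sim-\eta/2,\qquad\widetilde{\operatorname{Var}}\,x\sim\eta^2/4,\qquad\widetilde{\operatorname{Cov}}(x,1_{F_1})\sim\eta/4 .$$
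Since $U(\tilde\beta)=0$, at the first step we have $\Delta[g]=N\tilde E\{g(\tilde f-f_\beta)\}$.

*The first iterate is sparse.* The weighted projection of $g_j=1_{F_1}\varepsilon_j$ on $V_S$ is $g_j^\circ=(\alpha'+\alpha''x)\tanh c_j$, where $\alpha'\to1$ and $\alpha''\sim1/\eta\le r$. Since $x=r^{-1}\sum_jz^{(j)}-y/\sqrt r$, we get $\max_j|\pi_j|_1=O_{\mathrm P}(s)$. By (C.6), $as=o_{\mathrm P}(b)$. In particular $\max_j|\Delta[g_j^\circ]|=o_{\mathrm P}(\mu b)$ on $\mathcal F$.

For $\beta\in\mathcal F$, the function $\tilde f-f_\beta-1_{F_1}\sum_ic_i\varepsilon_i$ lies in $V_S$. Hence, uniformly in $j$,
$$\Delta[g_j-g_j^\circ]=M_1\{c_j(1-\tanh^2c_j)+(1-\alpha')\Gamma'\tanh c_j\}=O_{\mathrm P}(p^\epsilon\sqrt\mu).$$
Lemma A.3 now gives $\beta^{(1)}\in\mathcal F$ w.h.p.

*The first iterate overshoots on $F_0$.* Let $\hat t$ be the coefficient of $x$ in $\hat f=f_{\beta^{(1)}}$. Then
$$(\tilde t-\hat t)\widetilde{\operatorname{Var}}\,x+\Gamma'\,\widetilde{\operatorname{Cov}}(x,1_{F_1})=\Delta[x-\tilde Ex]/N=O_{\mathrm P}(a).$$
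Since $a=o_{\mathrm P}(1/r)=o_{\mathrm P}(\eta\delta)$, we obtain $\hat t-\tilde t\sim2\delta/\eta$. Hence $\hat t\sim3\chi^2/8$.

Next, $\tilde E(\hat f-\tilde f)=-\Delta_1/N=o_{\mathrm P}(1)$, and w.h.p.
$$\tilde E(\hat f-\tilde f\mid F_0)-\tilde E(\hat f-\tilde f)=(\hat t-\tilde t)(1-\tilde Ex)+\Gamma'M_1/N\ge\hat t-\tilde t .$$
Jensen's inequality on $F_0$, (14) and $\log r=o(\chi^2)$ give, w.h.p.,
$$\|e^{\hat f}\|_1\ge M_0e^{\hat t-\tilde t-o_{\mathrm P}(1)}\ge\frac\mu{3r}e^{\hat t}\ge\mu e^{\chi^2/3}.$$

*The excess decays slowly.* W.h.p. $N\ge\mu\lambda_1$, and then (12) gives $\langle w_{j-1},f_j-f_{j-1}\rangle\ge-\|w_{j-1}\|_1$ for all $j$. By Jensen's inequality, $\|w_j\|_1\ge\|w_{j-1}\|_1/e$. This proves the stated bound. The last claim follows because, by Lemma A.4, the oracle property forces the fitted count to be $(1+o_{\mathrm P}(1))\mu$. ∎

## Appendix E. Proof of Theorem 5.1

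(i) By (8), $|\tilde\beta-\beta_0|=O_{\mathrm P}(\mu^{-\alpha})$ with $\alpha=\min\{(1-\theta)/2,\,2-5\theta/2\}>0$. Thus $a=O_{\mathrm P}(\lambda)$ and $1/b=O_{\mathrm P}(\mu^{-\alpha\nu}/\lambda)$. Condition (C.6) holds for $\lambda=\mu^{-3/4}$ and $\nu=1/\alpha$. For bounded $s$ and any $\nu>0$, the weaker condition of Theorem 4.1 holds for $\lambda=\mu^{-(1+\alpha\nu)/2}$ and $\epsilon<\alpha\nu/2$.

(ii) Use the model of Lemma D.1 with $r=m\asymp\mu^\theta$ and $\beta_0=(1,1,0,\dots,0)^\top$. By that lemma and (13), in probability,
$$\tilde\beta_2\to1,\qquad\tilde\beta_3\sim\sqrt r\,\delta^2/8\asymp p^{5/2}/\mu^2\ge c,\qquad\max_{j\ge4}|\tilde\beta_j|/\tilde\beta_3=O_{\mathrm P}(\mu^{-1/3}).$$
In particular $\lambda_3=O_{\mathrm P}(1)\lambda_2$, although the third covariate is irrelevant.

Suppose that the estimate $\hat\beta$ has the oracle property, and put $\hat f=f_{\hat\beta}$. Let $\beta^\circ$ be the last linearization point, or $\beta^\circ=\hat\beta$ for AL. In both cases $\Delta_j=\Delta_j(\hat\beta;\beta^\circ)$ satisfies $|\Delta_j|\le\mu\lambda_j$. Lemma A.4 gives $\|\hat f\|_\infty=O_{\mathrm P}(\mu^{-1/2})$ and $\|\Psi(w^\circ)\|_1=o_{\mathrm P}(\sqrt\mu)$. By (6), $\|w^\circ-1\|_1=o_{\mathrm P}(\mu)$. So (3) becomes, uniformly in $j$,
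$$\Delta_j=W(z_j)-\langle z_j,\hat f\rangle+o_{\mathrm P}(\sqrt\mu). \tag{15}$$

Since $z_3=y$ is orthogonal to $V_S$, we have $\Delta_3/\sqrt\mu\to\mathcal N(0,1)$. Therefore $1/(\sqrt\mu\lambda_3)=O_{\mathrm P}(1)$, and hence
$$1/(\sqrt\mu\lambda_2)=O_{\mathrm P}(1). \tag{16}$$

We claim that $\Delta_2=\mu\lambda_2$ w.h.p. For AL this is the optimality condition, as $\hat\beta_2>0$.

For the linear program, note that $\max_{j\ge4}1/(\mu\lambda_j)=O_{\mathrm P}(\mu^{-1/2-\nu/3})$. By (15) and Lemma A.1(ii), all constraints with $j\ge4$ are slack w.h.p. The top-left $3\times3$ block of $A(\beta^\circ)/\mu$ tends to the identity, so the second column $\kappa$ of its inverse tends to $(0,1,0)^\top$. Subtract a small positive multiple of $\kappa$ from $(\hat\beta_1,\hat\beta_2,\hat\beta_3)$. This leaves $\Delta_1$ and $\Delta_3$ unchanged and increases $\Delta_2$. It also decreases the objective, because $\lambda_2\kappa_2>\lambda_3|\kappa_3|$ w.h.p. Optimality therefore forces $\Delta_2=\mu\lambda_2$.

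Now (15) gives
$$\frac{W(z_2)}{\sqrt\mu}-\frac{\langle z_2,\hat f\rangle}{\sqrt\mu}=\sqrt\mu\lambda_2+o_{\mathrm P}(1).$$
Both terms on the left tend to $\mathcal N(0,1)$. By (10), $\sqrt\mu\lambda_2=o_{\mathrm P}(1)$, which contradicts (16). ∎

## Appendix F. Processes satisfying (C.3)–(C.4)

The variance lower bound holds for every Cox process, so among the families below it needs checking only in the determinantal case.

**Poisson processes.** The $l$-th cumulant is $\int f^l\rho_0$, and $\log\mathbb Ee^{W(f)}=\|\Phi(f)\|_1$.

**Determinantal processes.** Suppose that the Hermitian kernel operator satisfies $0\le\mathcal K\le1-c$. The $l$-th cumulant is a fixed linear combination of traces $\operatorname{tr}(f^{l_1}\mathcal K\cdots f^{l_j}\mathcal K)$, with positive $l_i$ summing to $l$ [13]. Each trace is at most $\|f\|_\infty^{l-2}\|f\|_2^2$ in absolute value. This is immediate for $j=1$, and for $j\ge2$ it follows by bounding two factors in Hilbert–Schmidt norm. Moreover,
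$$\operatorname{Var}W(f)=\operatorname{tr}(f^2\mathcal K)-\operatorname{tr}(f\mathcal Kf\mathcal K)\ge c\|f\|_2^2 .$$
Finally, $\det\{\mathrm{Id}+(e^f-1)\mathcal K\}\le\exp\operatorname{tr}\{(e^f-1)\mathcal K\}$, so the exponential moment is at most the Poisson one.

**Neyman–Scott processes.** Suppose that the clusters are Poisson, with uniformly bounded mean sizes in $D$. For one cluster, let $n$ be its size and $Y$ the sum of $f$ over it. The $l$-th cumulant and $\log\mathbb Ee^{W(f)}$ are the integrals of $\mathbb EY^l$ and $\mathbb E\Phi(Y)$ against the parent intensity. We have $|Y|^l\le\|f\|_\infty^{l-2}n^{l-1}\sum f^2$, and $\Phi(Y)\le ne^n\sum f^2$ when $\|f\|_\infty\le1$. The Mecke formula gives both conditions.

**Log-Gaussian Cox processes.** Let the random intensity be $\Lambda(u)=\rho_0(u)\exp\{Y(u)-\gamma(u,u)/2\}$, where $Y$ is a centred Gaussian field with bounded covariance $\gamma$. Suppose that $\sup_u\int_D|\gamma(u,u')|\rho_0(u')\,du'\le C$ and $\sup_DY=O_{\mathrm P}(\sqrt{\log\mu})$.

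The factorial cumulant densities are $\prod_i\rho_0(u_i)$ times a sum, over connected graphs, of products of edge factors $e^{\gamma(u_i,u_j)}-1$. Bound the accompanying product of values of $f$ by $\|f\|_\infty^{l-2}\sum_if(u_i)^2$, and integrate along a spanning tree. This gives (C.3).

For (C.4), let $H=(\log\mu)^{2/3}$ and $\Omega=\{\sup_DY\le H\}$. Define $\Lambda'$ by replacing $Y$ with $\min(Y,H)$. For $\|f\|_\infty\le1$,
$$\mathbb E(e^{W(f)}1_\Omega)\le\exp(e^H\|f\|_2^2)\;\mathbb E\exp\int_Df(\Lambda'-\rho_0)\,du .$$
By the Schur test, the last integral is a $Ce^H\|f\|_2$-Lipschitz function of $Y$ in the Cameron–Martin norm. Its mean is at most $\sqrt\mu\,e^{-cH^2}\|f\|_2$ in absolute value. Gaussian concentration gives (C.4) with $Q=Ce^H=\mu^{o(1)}$.
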